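\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pd}{\mathrm{pd}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Optimal Self-Distillation via Penalty Rescaling:\\ A Short Proof for Rectified Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can often be improved by retraining it on a mixture of its original targets and its own predictions.
For rectified flow (RF) with fixed features and ridge penalty $\lambda$, Roy, Mukherjee and Patil found the best mixing coefficient $\xi$.
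They proved that it strictly improves the teacher whenever the teacher's risk has nonzero slope in $\lambda$, and that its sign is opposite to that slope.
We give a simpler proof of their full theorem.
Mixing multiplies the teacher's training residual by $1-\xi$, so a student whose penalty is also multiplied by $1-\xi$ equals the teacher.
One use of the chain rule on this invariance replaces all the resolvent and risk-derivative calculations of the earlier proof.
The same argument gives a local improvement guarantee for smooth nonlinear models.
We also shorten the proof of the accompanying bound for Euler sampling.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Self-distillation gives a model no new data, yet it can lower the model's risk.
For ridge regression \cite{dang} and for linear RF \cite{roy}, the effect is understood exactly.
Let $R(\lambda)$ be the risk of a teacher with penalty $\lambda$, and let $R_{\sd}(\lambda,\xi)$ be the risk of a student whose targets put weight $\xi$ on the teacher's predictions.
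Ridge fits are linear in their targets, so $R_{\sd}(\lambda,\cdot)$ is a parabola.
The substance of the main theorem of Roy, Mukherjee and Patil \cite[Theorem~2]{roy} is the slope of this parabola at the origin:
\begin{equation}
\label{eq:slope}
    \partial_\xi R_{\sd}(\lambda,0)=\lambda R'(\lambda).
\end{equation}
Their proof calculates both sides from the ridge formula and finds that they agree.
We ask whether \eqref{eq:slope} can be proved without calculating either side.

It can, once the student is allowed a penalty $\mu$ of its own.
Along the line $\mu=(1-\xi)\lambda$, the student solves the teacher's normal equation multiplied by $1-\xi$.
Its risk is therefore constant on that line, and \eqref{eq:slope} says only that this constant has derivative zero (Figure~\ref{fig:plane}).

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\small]
\draw[thick,blue!70!black] (0,-1.2)--(0,1.3) node[above]{$\xi=0$: ridge path, risk $R(\mu)$};
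\draw[thick,green!45!black] (-2.2,0)--(2.2,0) node[right]{$\mu=\lambda$: students, risk $R_{\sd}(\lambda,\xi)$};
\draw[thick,dashed,red!70!black] (-2.2,1)--(2.2,-1) node[right]{$\mu=(1-\xi)\lambda$: the teacher, risk $R(\lambda)$};
\fill (0,0) circle (2pt);
\end{tikzpicture}
\caption{\textbf{Three lines through the teacher.}
The mixing coefficient $\xi$ runs horizontally and the student's penalty $\mu$ vertically.
The risk is constant on the dashed line, which ties together its slopes on the two solid lines.}
\label{fig:plane}
\end{figure}

\subsection{Contributions and outline}

\begin{enumerate}
\item
\textbf{A short proof of optimal self-distillation.}
Section~\ref{sec:sd} states the invariance (Proposition~\ref{prop:rescale}) and the main theorem of \cite{roy} (Theorem~\ref{thm:main}).
The proofs, in Appendices~\ref{app:rescale} and~\ref{app:main}, use the normal equation, the expansion of a square and the chain rule.
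They rely on no cited result.

\item
\textbf{Two complements.}
The proof of \eqref{eq:slope} carries over to smooth nonlinear models (Proposition~\ref{prop:nonlinear}).
Section~\ref{sec:generation} recovers the other theorem of \cite{roy}, on Euler sampling, with a smaller constant (Theorem~\ref{thm:euler}).
Neither is needed for Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Related work}

\textbf{Self-distillation and the sign rule.}
Self-distillation has been analyzed as a form of regularization \cite{mobahi} and through bias and variance \cite{das,pareek}.
For kernel ridge regression, Borup and Andersen \cite{borup} showed that the student is affine in the mixing weight and found the weight that minimizes validation loss.
Strict improvement and the sign rule are due to Dang, Patil and Rinaldo \cite[Theorem~2.2]{dang}, and were brought to RF in \cite{roy}.
Both works rest on a tangent identity for the ridge path, recalled in Section~\ref{sec:comparison}.
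Theirs is the simplest earlier proof that we know.

\medskip\noindent
\textbf{Rescaling the penalty.}
The invariance itself is not new.
It is a regression form of the classical identity
$J_\lambda x=J_\mu\big(\tfrac{\mu}{\lambda}x+(1-\tfrac{\mu}{\lambda})J_\lambda x\big)$
for nonlinear resolvents $J_\lambda=(I+\lambda A)^{-1}$ \cite{crandall}.
It is also the fixed-point equation behind the result of \cite{borup} that infinitely many rounds of distillation, with weight $\alpha$ on the true targets, divide the penalty by $\alpha$.
Our contribution is the observation that differentiating this invariance proves the one-round theorem.

\medskip\noindent
\textbf{Rectified flow.}
RF was introduced in \cite{liu} and belongs to the family of flow matching methods \cite{lipman}.
Bansal et al.\ \cite{bansal} bounded its sampling error in terms of velocity error and the straightness parameter used in Section~\ref{sec:generation}.
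Our argument there is the textbook error recursion for Euler's method \cite{hairer}, run in $L^2$.

\section{Rectified flow}
\label{sec:setup}

Let $(X_0,X_1)$ be a coupling of a source law $\rho_0$ and a data law $\rho_1$ on $\R^d$.
Put $X_t=(1-t)X_0+tX_1$ and $u=X_1-X_0$.
Linear RF predicts $u$ by $v_W(t,X_t)=W^\top\phi(t,X_t)$, where $\phi$ is a fixed feature map into $\R^m$ and $W\in\R^{m\times d}$.

We condition throughout on $N$ training examples, whose features and velocities are the rows of $\Phi\in\R^{N\times m}$ and $U\in\R^{N\times d}$.
The \emph{ridge fit} to targets $Y\in\R^{N\times d}$ with penalty $\mu>0$ minimizes $N^{-1}\norm{Y-\Phi W}_\F^2+\mu\norm{W}_\F^2$.
Since $\Phi^\top\Phi+N\mu I_m$ is positive definite, it is the unique solution of the normal equation
\begin{equation}
\label{eq:normal}
    \Phi^\top(Y-\Phi W)=N\mu W.
\end{equation}
The integrated RF risk is
\[
    \cR(W)=\E\norm{u-v_W(T,X_T)}^2,
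\]
where $(X_0,X_1)$ is a fresh pair and $T\sim\nu$ is an independent time.
In \cite[Theorem~2]{roy}, $\nu$ is uniform; here it may be any law on $[0,1]$.
We take $u$ and $\phi(T,X_T)$ to be square integrable, so that $\cR$ is a polynomial in $W$ of degree at most two.
This is only a convenience: Appendix~\ref{app:moments} shows that it is enough for the quantities in the theorem to be defined.

\section{Optimal self-distillation}
\label{sec:sd}

Write $\widehat W_\mu$ for the ridge fit to $U$ with penalty $\mu$, and let $R(\mu)=\cR(\widehat W_\mu)$.
Fix $\lambda>0$.
The teacher is $\widehat W_\lambda$, and the mixed targets are
\[
    U^{(\xi)}=(1-\xi)U+\xi\,\Phi\widehat W_\lambda,\qquad \xi\in\R.
\]
With this teacher held fixed, define
\[
    W(\mu,\xi)=\text{the ridge fit to $U^{(\xi)}$ with penalty $\mu$}.
\]
Thus $W(\mu,0)=\widehat W_\mu$.
The self-distilled student is $W(\lambda,\xi)$, and its risk is $R_{\sd}(\lambda,\xi)$.
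The pure-distilled student is $\widehat W_{\pd,\lambda}=W(\lambda,1)$.

\subsection{Penalty rescaling and optimal mixing}

\begin{proposition}[Rescaling undoes mixing]
\label{prop:rescale}
If $\xi<1$, then $W\big((1-\xi)\lambda,\,\xi\big)=\widehat W_\lambda$.
\end{proposition}

Let $r$ and $r_{\pd}$ be the test residuals $u-v_W(T,X_T)$ at $W=\widehat W_\lambda$ and $W=\widehat W_{\pd,\lambda}$.
As in \cite{roy}, set
\[
    C(\lambda)=\E\inner{r}{r_{\pd}},\qquad D(\lambda)=\E\norm{r-r_{\pd}}^2.
\]

\begin{theorem}[Optimal mixing and sign rule; Theorem~2 of \cite{roy}]
\label{thm:main}
Suppose that $D(\lambda)>0$. The student's risk is
\begin{equation}
\label{eq:quadratic}
    R_{\sd}(\lambda,\xi)=R(\lambda)-2\xi\{R(\lambda)-C(\lambda)\}+\xi^2D(\lambda),\qquad \xi\in\R.
\end{equation}
Its unique minimizer and its minimum are
\begin{equation}
\label{eq:vertex}
    \xi^\star(\lambda)=\frac{R(\lambda)-C(\lambda)}{D(\lambda)},\qquad
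    R_{\sd}^\star(\lambda)=R(\lambda)-\frac{\{R(\lambda)-C(\lambda)\}^2}{D(\lambda)}.
\end{equation}
The function $R$ is differentiable at $\lambda$, and
\begin{equation}
\label{eq:sign}
    \xi^\star(\lambda)=-\frac{\lambda}{2}\frac{R'(\lambda)}{D(\lambda)},\qquad
    R_{\sd}^\star(\lambda)=R(\lambda)-\frac{\lambda^2}{4}\frac{R'(\lambda)^2}{D(\lambda)}.
\end{equation}
In particular, if $R'(\lambda)\neq0$, then $R_{\sd}^\star(\lambda)<R(\lambda)$, and $\xi^\star(\lambda)$ and $R'(\lambda)$ have opposite signs.
\end{theorem}

Proposition~\ref{prop:rescale} explains the sign.
Positive mixing is cancelled by lowering the penalty, so to first order it acts as raising the penalty.
A small amount of it therefore helps when $R'(\lambda)<0$ and hurts when $R'(\lambda)>0$.

\subsection{Comparison with the earlier proof}
\label{sec:comparison}

Both proofs obtain \eqref{eq:quadratic} and \eqref{eq:vertex} by expanding a square.
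To reach \eqref{eq:sign}, the proof in \cite[Appendix~A.2]{roy} then makes five calculations.
It differentiates a matrix inverse to find $\partial_\lambda\widehat W_\lambda$.
It solves for $\widehat W_{\pd,\lambda}$.
It matches the two by resolvent algebra, obtaining the tangent identity
\begin{equation}
\label{eq:tangent}
    \widehat W_{\pd,\lambda}-\widehat W_\lambda=\lambda\,\partial_\lambda\widehat W_\lambda.
\end{equation}
It rewrites $R-C$ as an inner product with the derivative of the velocity field.
Finally, it differentiates the risk under the expectation and recognizes the same inner product.

We replace these five calculations with one substitution in \eqref{eq:normal} and the chain rule for a real function of two real variables.
No formula for $\partial_\lambda\widehat W_\lambda$, $\widehat W_{\pd,\lambda}$ or the gradient of the risk is needed, and \eqref{eq:tangent} is not used.
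Indeed, the argument survives in models where \eqref{eq:tangent} is false, as we show next.

\subsection{Nonlinear models}

Consider velocity fields $v_\theta$ with $\theta\in\R^p$, training predictions $F(\theta)\in\R^{N\times d}$, and a penalty $P(\theta)$.
Given a teacher $\widehat\theta$, let
\[
    J_{\mu,\xi}(\theta)=\frac1N\norm{(1-\xi)U+\xi F(\widehat\theta)-F(\theta)}_\F^2+\mu P(\theta).
\]

\begin{proposition}[Local improvement without linearity]
\label{prop:nonlinear}
Let $F$ and $P$ be $C^2$.
Suppose that $\widehat\theta$ is a local minimizer of $J_{\lambda,0}$ with positive definite Hessian, and that the risk $\cR(\theta)$ is differentiable at $\widehat\theta$.
For $(\mu,\xi)$ near $(\lambda,0)$, the objective $J_{\mu,\xi}$ has a unique local minimizer $\theta(\mu,\xi)$ near $\widehat\theta$.
The risks $R(\mu)=\cR(\theta(\mu,0))$ and $R_{\sd}(\lambda,\xi)=\cR(\theta(\lambda,\xi))$ satisfy \eqref{eq:slope}.
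Hence $R_{\sd}(\lambda,\xi)<R(\lambda)$ whenever $\xi R'(\lambda)<0$ and $|\xi|$ is small enough.
\end{proposition}

For example, take $N=d=p=1$, $F(\theta)=\theta$, $P(\theta)=\theta^4/2$, $U=2$ and $\lambda=1$.
The teacher solves $\theta+\lambda\theta^3=2$, so $\widehat\theta=1$ and $\partial_\lambda\widehat\theta=-1/4$.
Identity \eqref{eq:tangent} would put the pure-distilled student at $3/4$, which does not solve its equation $\theta+\theta^3=1$.
Proposition~\ref{prop:nonlinear} still applies.

\section{Generative consequences}
\label{sec:generation}

We work in the setting of \cite[Section~4]{roy}.
Let $v^\star(t,x)=\E[u\mid X_t=x]$.
The RF trajectory $Z$ solves $\dot Z_t=v^\star(t,Z_t)$, and $Z_t$ has the law of $X_t$ at each time \cite{liu}.
Put $h=1/K$ and $t_i=ih$.
For a field $v$, the Euler sampler starts at $Y_0\sim\rho_0$ and iterates $Y_{i+1}=Y_i+hv(t_i,Y_i)$.
Write $\widehat\rho_{v,K}$ for the law of $Y_K$, and define
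\[
    \eps_i^2(v)=\E\norm{(v-v^\star)(t_i,X_{t_i})}^2,\quad
    \bar\eps_K^2(v)=h\sum_{i=0}^{K-1}\eps_i^2(v),\quad
    \gamma=\max_{0\le i<K}\frac1h\int_{t_i}^{t_{i+1}}\E\norm{\ddot Z_t}^2\,\dd t.
\]
As in \cite{roy}, use of the straightness parameter $\gamma$ presupposes that $\dot Z$ is absolutely continuous.
Let $R_K$, $C_K$ and $D_K$ denote $R(\lambda)$, $C(\lambda)$ and $D(\lambda)$ when $\nu$ is uniform on $\{t_0,\ldots,t_{K-1}\}$.

\begin{theorem}[Euler sampling]
\label{thm:euler}
If every $v(t,\cdot)$ is $L$-Lipschitz, then
\begin{equation}
\label{eq:euler}
    \cW_2^2(\widehat\rho_{v,K},\rho_1)\le\tfrac43e^{2L}\big\{\gamma/K^2+\bar\eps_K^2(v)\big\}.
\end{equation}
If $D_K>0$, then among the students $W(\lambda,\xi)$ the error $\bar\eps_K^2$ is least at $\xi=(R_K-C_K)/D_K$.
This least error is at most that of pure distillation, and it lies below the teacher's by $(R_K-C_K)^2/D_K$.
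\end{theorem}

This contains \cite[Theorem~4]{roy}, where the constant is $6e^y/y$ with $y=1+\sqrt{1+12L^2}$.
Indeed, $3L\le y\le3e^{y/3}$ gives $6e^y/y\ge2e^{2y/3}\ge2e^{2L}$.

\section{Discussion}

The sign rule comes from a balance in the training problem: mixing scales the teacher's residual, and the penalty can be scaled to match.
Linearity and squared risk are needed only to make the student's risk a parabola, which turns its slope at zero into formulas for the global optimum.

Both \cite{dang} and \cite{roy} ask what remains true beyond ridge regression.
Proposition~\ref{prop:nonlinear} is a partial answer.
It covers small mixing coefficients and students retrained near a nondegenerate teacher.
It does not determine the globally best coefficient, and it does not cover the affine combination of two separately trained networks used in the experiments of \cite{roy}.

\appendix

\bigskip
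\begin{center}
{\Large\bf Supplement}
\end{center}

\section{Proofs for Section~\ref{sec:sd}}

\subsection{Proof of Proposition~\ref{prop:rescale}}
\label{app:rescale}

The teacher satisfies \eqref{eq:normal} with $(Y,\mu)=(U,\lambda)$.
Since $U^{(\xi)}-\Phi\widehat W_\lambda=(1-\xi)(U-\Phi\widehat W_\lambda)$, passing to $(Y,\mu)=(U^{(\xi)},(1-\xi)\lambda)$ multiplies both sides by $1-\xi$.
So the teacher is still the solution. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The solution of \eqref{eq:normal} is linear in $Y$, so the student's test residual is $r-\xi(r-r_{\pd})$.
Its mean square is the parabola \eqref{eq:quadratic}, whose vertex is \eqref{eq:vertex}.

Let $G(\mu,\xi)=\cR(W(\mu,\xi))$, so that $G(\mu,0)=R(\mu)$ and $G(\lambda,\xi)=R_{\sd}(\lambda,\xi)$.
This function is smooth for $\mu>0$, because $\cR$ is a polynomial and $W$ is rational with no poles there.
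By Proposition~\ref{prop:rescale}, $G((1-\xi)\lambda,\xi)$ is constant for $\xi<1$.
Differentiating at $\xi=0$ gives
\[
    0=-\lambda R'(\lambda)+\partial_\xi R_{\sd}(\lambda,0)
     =-\lambda R'(\lambda)-2\{R(\lambda)-C(\lambda)\}.
\]
This turns \eqref{eq:vertex} into \eqref{eq:sign}.
Strict improvement and the sign rule follow because $\lambda$ and $D(\lambda)$ are positive. \qed

\subsection{Removing the moment assumption}
\label{app:moments}

No moment condition is stated in \cite{roy}, so we check that ours loses nothing.
The proof of \eqref{eq:quadratic} and \eqref{eq:vertex} needs only that $R(\lambda)$ and $D(\lambda)$ are finite.
For \eqref{eq:sign}, it is assumed in \cite{roy} that $R$ is differentiable, hence finite near $\lambda$.
This finiteness already makes $G$ smooth near $(\lambda,0)$.

To see this, note that $\mathcal A=\{W:\cR(W)<\infty\}$ is an affine subspace of $\R^{m\times d}$ on which $\cR$ is a polynomial.
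For $\mu\ne\lambda$ near $\lambda$, the affine map $W(\mu,\cdot)$ equals $\widehat W_\mu\in\mathcal A$ at $0$, and equals $\widehat W_\lambda\in\mathcal A$ at $1-\mu/\lambda\neq0$ by Proposition~\ref{prop:rescale}.
All its values therefore lie in $\mathcal A$.
Since $\mathcal A$ is closed, the same holds at $\mu=\lambda$.
So $G$ is again a polynomial composed with $W$, and Appendix~\ref{app:main} applies unchanged.

\subsection{Proof of Proposition~\ref{prop:nonlinear}}

By the implicit function theorem, for $(\mu,\xi)$ near $(\lambda,0)$ the objective $J_{\mu,\xi}$ has exactly one critical point $\theta(\mu,\xi)$ in a fixed neighborhood of $\widehat\theta$, and this point is a $C^1$ function of $(\mu,\xi)$.
The Hessian stays positive definite, so the point is a local minimizer.
Mixing multiplies the training residual at $\widehat\theta$ by $1-\xi$, whence
\[
    \nabla J_{(1-\xi)\lambda,\,\xi}(\widehat\theta)=(1-\xi)\nabla J_{\lambda,0}(\widehat\theta)=0.
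\]
Thus $\theta((1-\xi)\lambda,\xi)=\widehat\theta$ for small $|\xi|$.
Applying $\cR$ and differentiating at $\xi=0$ gives \eqref{eq:slope}.
The last claim follows from $R_{\sd}(\lambda,\xi)=R(\lambda)+\xi\lambda R'(\lambda)+o(\xi)$. \qed

\section{Proofs for Section~\ref{sec:generation}}

\subsection{Proof of Theorem~\ref{thm:euler}}

Taylor's formula gives
\[
    Z_{t_{i+1}}=Z_{t_i}+hv^\star(t_i,Z_{t_i})+\int_{t_i}^{t_{i+1}}(t_{i+1}-t)\ddot Z_t\,\dd t.
\]
By Cauchy--Schwarz, the integral has mean square at most $(h^3/3)\,h\gamma$.
Take $Y_0=Z_0$ and let $a_i=(\E\norm{Y_i-Z_{t_i}}^2)^{1/2}$.
Since $Z_{t_i}$ has the law of $X_{t_i}$, the triangle inequality in $L^2$ yields
\[
    a_{i+1}\le(1+hL)a_i+h\eps_i(v)+h^2\sqrt{\gamma/3},\qquad a_0=0.
\]
Now $(1+hL)^K\le e^L$ and $h\sum_i\eps_i(v)\le\bar\eps_K(v)$, so
\[
    \cW_2(\widehat\rho_{v,K},\rho_1)\le a_K\le e^L\big\{\bar\eps_K(v)+h\sqrt{\gamma/3}\big\}.
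\]
Squaring and using $(a+b/\sqrt3)^2\le\frac43(a^2+b^2)$ proves \eqref{eq:euler}.

Finally, let $\nu$ be uniform on $\{t_0,\ldots,t_{K-1}\}$.
Because $v^\star$ is a conditional expectation,
\[
    \cR(W)=\bar\eps_K^2(v_W)+\E\norm{u-v^\star(T,X_T)}^2.
\]
The last term does not depend on $W$, so \eqref{eq:vertex} gives the stated minimizer and gain.
Pure distillation is the student with $\xi=1$ and cannot do better. \qed

\end{document}
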